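# Sideband Interpolation with Multiple Resonant Features: Where a Piecewise Polynomial Model Can Hide a Bump

Claude

*Autonomous unpublished manuscript*

## Abstract

Resonant anomaly detection fits a background model in sidebands and then trusts it in a signal region where it has seen no data. We determine when this step is stable for piecewise polynomial models, which include decision forests and ReLU networks of any depth. Call a point a *corner* of a function if no nonzero constant-coefficient differential operator annihilates the function near that point. Fix the degree, the regions, and the number $k\ge2$ of resonant features. We prove that the sideband controls the model in $L^2$ at distance more than $\varepsilon$ from the convex hull of its corners. The loss is polynomial in $1/\varepsilon$ and the number of pieces, and the model's coefficients are unrestricted. It follows that sums of piecewise polynomial units, each reading $r$ linear combinations of the resonant features, interpolate stably when $k\ge r+1$. For $k\le r$, standard architectures of this form can hide a bump exactly. We apply these results to reweighting pooled simulations and obtain finite-sample guarantees inside the signal region, assuming bounded log-weights and a simulated mass density bounded above and below.

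## 1 Introduction

Model-agnostic searches for new particles often proceed by resonant anomaly detection (AD) [1–4]. A window in a mass variable defines a signal region. A background model is learned from the surrounding sidebands and evaluated inside the window. An excess over this prediction is evidence of new physics only if the model remains accurate where it had no training data.

Chen, Nachman and Sala [5] observed that a search often has several resonant features and several simulators, and they began the finite-sample study of methods that use them. Their guarantee for Multi-SALAD, which reweights pooled simulations to data, leaves the interpolation step open. Its proof bounds the reweighting error in the signal region by a generalization bound for the sideband, as if the two regions had one distribution. However, the regions are disjoint in the masses. With one resonant feature, three ReLU neurons already form a bump that no sideband event can reveal.

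We show that multiple resonant features can close this gap. First, we prove an inequality for every piecewise polynomial function on polyhedral pieces in dimension at least two. If the function is small on the sideband, then it is small away from the convex hull of its corners, up to a factor polynomial in the number of pieces. Coefficients may be arbitrarily large, and pieces may be arbitrarily thin.

Next, we find how many resonant features several architectures need. One hidden ReLU layer needs two, maxout units of rank $R$ need $R$, and oblique trees of depth $D$ need $D+1$. We also classify sums of affine copies of any fixed piecewise polynomial unit. Either they interpolate with polynomial loss, or they can hide a bump exactly.

Finally, we combine multiple resonant features with multiple simulations, a direction proposed in Ref. [5]. Under boundedness assumptions, we control the error of Multi-SALAD inside the signal region. If the true reweighting belongs to the model, this yields a valid discovery test.

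The zero-error version of our inequality is classical. It follows from the Titchmarsh–Lions theorem on supports [6], and related facts are known for shallow networks and sums of maxima [7–9]. Our corners are a version of the algebraic vertices of Akopyan, Bárány and Robins [10]. The contribution here is stability with polynomial loss, which is what a finite sample requires. Quantitative transfer beyond the training support is known for polynomials, with a loss exponential in the degree [11], and for sparse Fourier sums [12]. Ref. [11] points out that such a bound cannot hold for neural networks in general. Our theorem identifies the obstruction for ReLU networks. Its proof uses Brion's formula [13] and a known pointwise bound for exponential sums [14, 15].

Section 2 fixes the setting. Section 3 presents the interpolation results, Section 4 applies them to Multi-SALAD, and Section 5 concludes. Proofs are in the appendix.

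## 2 Problem Setup

An event has discriminating features $x\in\mathcal X$ and resonant features $m=(m^1,\dots,m^k)$, scaled to lie in $Q=[-1,1]^k$. Each resonant feature has a window $[-b,b]$, where $0<b\le1/2$. Signal events lie in all $k$ windows. The signal region is $SR=[-b,b]^k$, and the union of the $k$ sidebands is $SB=Q\setminus SR$.

For a class $\mathcal F$ of functions of $m$, the *amplification* $A(\mathcal F)$ is the smallest constant such that

$$\|f\|_{L^2(SR)}\le A(\mathcal F)\,\|f\|_{L^2(SB)}\qquad\text{for all }f\in\mathcal F.$$

We set $A(\mathcal F)=\infty$ if there is no such constant. A *hidden bump* is a function that vanishes on $SB$ but not on $SR$. Functions that agree almost everywhere are identified.

## 3 Interpolating with Multiple Resonant Features

### 3.1 Model

**Pieces.** A function $f$ has *$N$ pieces of degree $p$* on an open set $U\subset\mathbb R^k$ if

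$$f=\sum_{j=1}^N P_j\mathbf 1_{\Delta_j}\quad\text{on }U,\tag{1}$$

where the $\Delta_j$ are $k$-simplices and the $P_j$ are polynomials of degree at most $p$. The simplices may overlap, so piece counts add when functions are added.

The cells that $M\ge1$ hyperplanes cut from a cube or simplex can be triangulated with $O_k(M^k)$ simplices. Indeed, a simplex of the barycentric subdivision is determined by $k$ ordered hyperplanes, possibly including boundary ones, and $k$ signs. Applying this layer by layer, a ReLU network with $L$ hidden layers of width $W$ has at most $(C_kW^k)^L$ pieces on a cube.

**Corners.** A point $v\in U$ is a *corner* of $f$ if there is no nonzero polynomial $P$ with $P(\partial)f=0$, in the sense of distributions, near $v$. We write $\mathcal C(f)$ for the set of corners in $U$.

Constant-coefficient operators commute, so every corner of a sum is a corner of a summand. If all facets of $\Delta_j$ through a point are parallel to a vector $e\ne0$, then $\partial_e^{p+1}$ annihilates $P_j\mathbf 1_{\Delta_j}$ near that point. Hence corners occur only at vertices of the $\Delta_j$. Many vertices are not corners. For example, $|m^1|+|m^2|$ is annihilated by $\partial_1\partial_2$, so it has no corner at the origin.

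**Units.** A *unit of order $r$* is a function that depends on $m$ through $r\ge1$ linear forms and is a polynomial of degree at most $p$ on each cell cut out by $M$ hyperplanes. Let $\mathcal F_N$ consist of all sums of $N$ such units, and put $A_N=A(\mathcal F_N)$. Each unit has its own linear forms, hyperplanes and polynomials.

| Architecture | Order $r$ | Degree $p$ | Resonant features needed |
|---|---|---|---|
| One hidden ReLU layer | $1$ | $1$ | $2$ |
| Sum of maxout units, each a maximum of $R\ge2$ affine functions | $R-1$ | $1$ | $R$ |
| Forest of depth-$D$ trees with oblique splits | $D$ | $0$ | $D+1$ |
| ReLU network with $L\ge2$ hidden layers, where hidden neurons after the first layer have fan-in at most $q$ | $q^{L-1}$ | $1$ | $q^{L-1}+1$ |

*Table 1. The units are last-hidden-layer neurons, maxout units, or leaves. A maxout unit has order $R-1$ after one of its affine functions is split off as a separate unit. The last column is proved in Theorem 2.*

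### 3.2 Theoretical Results

Our main result allows a signal region $K$ of any shape, with sideband $U\setminus K$.

**Theorem 1.** *Let $k\ge2$, let $U\subset\mathbb R^k$ be bounded and open, and let $K\subset U$ be compact. Suppose that $f$ has $N$ pieces of degree $p$ on $U$. For $0<\varepsilon\le1$, let $K_\varepsilon$ be the set of points of $K$ at distance more than $\varepsilon$ from the convex hull of $\mathcal C(f)$. Then*

$$\|f\|_{L^2(K_\varepsilon)}\le C\,(N/\varepsilon)^{k+2p+2}\,\|f\|_{L^2(U\setminus K)},$$

*where $C$ depends only on $k,p,U,K$. In particular, if $f$ has no corner in $U$, then*

$$\|f\|_{L^2(K)}\le C\,N^{k+2p+2}\,\|f\|_{L^2(U\setminus K)}.$$

Three points help to interpret the bound.

- *The convex hull must be excluded.* The indicator of any simplex in $K$ vanishes on the sideband, and its corners are among its vertices.
- *A polynomial loss is unavoidable.* Without corners, the ratio of norms can still be of order $N^{p+1}$ (Lemma 2). We do not claim that our exponent is optimal.
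- *A differential equation alone does not give the bound.* The function $(1-|m|^2/k)^D$ is annihilated by an operator of order $2D+1$, but its ratio of $SR$ to $SB$ norms is exponential in $D$.

The proof sweeps a hyperplane across the region and treats its position as time. We cut $f$ off along a wall in the sideband. Until the hyperplane meets a corner of the truncated function, the Fourier transform of the cross-section follows a single formula, which extrapolates with polynomial loss. The wall creates new corners, and extrapolating past them one at a time would multiply these losses. We instead move the wall so that its corners avoid the current time window. Successive formulas then differ only by sideband values of $f$, and the losses add.

We now turn to architectures.

**Theorem 2.** *If $k\ge r+1$, then*

$$A_N\le C\,(NM^{r+1})^{r+2p+3},$$

*where $C$ depends only on $r$ and $p$. If $k\le r$, each architecture in Table 1 contains a nonnegative hidden bump, built from a number of units that depends only on $k$.*

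The bound is uniform in the window width and in $k$. For very narrow windows, each feature beyond the first $r$ gives a further gain (Lemma 3).

Order alone does not decide stability. The gated unit $m^2\max(m^1,0)$ reads both coordinates of the plane, yet it has no corner. Corners give the complete criterion.

**Theorem 3.** *Let $k\ge2$, and let $u:\mathbb R^k\to\mathbb R$ be a polynomial of degree at most $p$ on each cell of a finite hyperplane arrangement. Let $\mathcal F_N(u)$ consist of sums of $N$ terms $a\,u(Wm+c)$, with $W$ invertible.*

1. *If $u$ has no corner, then $A(\mathcal F_N(u))\le C_uN^{k+2p+2}$.*
2. *If $u$ has a corner, then $\mathcal F_N(u)$ contains a hidden bump for all sufficiently large $N$.*

**Example 1.** A particle decaying to two new particles supplies $k=3$ masses. These suffice for rank-three maxout networks, depth-two oblique forests, and two-hidden-layer ReLU networks with fan-in two. With only two of the masses, each of these models can hide a bump. A fully connected network with two hidden layers can do so for every $k$, since it represents $\max(0,1-\sum_i|m^i|/b)$.

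## 4 Multi-SALAD: Guarantees in the Signal Region

### 4.1 Method

**Standard Multi-SALAD.** Following Refs. [2, 5], we pool the simulations and train a classifier to separate them from data in the sideband. Let $\mathcal P_{\rm sim}$ be the pooled distribution. We model the simulation and the background as independent Poisson processes with intensities $n\mathcal P_{\rm sim}$ and $ne^{f^\star}\mathcal P_{\rm sim}$, where $n\ge2$. The data $\mathcal D$ consist of the background and any signal events in $SR$. The fitted weight is $e^{\hat f}$, where

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal G}\ \sum_{\mathcal D_{SB}}\log(1+e^{-f(x,m)})+\sum_{\mathcal D^{\rm sim}_{SB}}\log(1+e^{f(x,m)}).$$

**Choice of model.** We require $f(x,\cdot)\in\mathcal F_N$ for every $f\in\mathcal G$ and every $x$. This restricts only the dependence on the masses. The parameters of the units may be computed from $x$ by a dense deep network.

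### 4.2 Theoretical Results

We assume the following, along with the usual measurability conditions and existence of the minimizer.

- Under $\mathcal P_{\rm sim}$, the density of $m$ given $x$ lies in $[1/\kappa,\kappa]$ on $Q$. The individual simulators need not satisfy this.
- The function $f^\star$ and all $f\in\mathcal G$ take values in $[-B,B]$.
- The class $\mathcal G$ has pseudo-dimension at most $V$, where $V\ge1$. For ReLU networks, $V$ is polynomial in the network size, with no restriction on the weights [16].

Write $\|\cdot\|_{SR}$ and $\|\cdot\|_{SB}$ for the $L^2(\mathcal P_{\rm sim})$ norms restricted to the two regions. For $0<\delta<1$, put $\Lambda=V\log n+\log(2/\delta)$.

**Theorem 4.** *Suppose these assumptions hold and $k\ge r+1$. With probability at least $1-\delta$,*

$$\|\hat f-f^\star\|_{SR}^2\le C\inf_{f\in\mathcal G}\left\{\|f-f^\star\|_{SR}^2+A_{2N}^2\left(\|f-f^\star\|_{SB}^2+\frac{\Lambda}{n}\right)\right\},$$

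*where $C$ depends only on $B,\kappa$, and $A_{2N}$ is bounded by Theorem 2.*

To search for a signal, take a selection $H\subset\mathcal X\times SR$ that is fixed or learned on independent events. Let $s_H$ be the number of signal events in $H$, and define

$$n_H=n\mathcal P_{\rm sim}(H),\qquad \hat s_H=|\mathcal D\cap H|-\sum_{\mathcal D^{\rm sim}\cap H}e^{\hat f(x,m)}.$$

**Corollary 1.** *Suppose also that $f^\star\in\mathcal G$. With probability at least $1-2\delta$,*

$$|\hat s_H-s_H|\le\tau_H:=C(1+A_{2N})\sqrt{n_H\Lambda}+C\log(2/\delta).$$

*With probability at least $1-\delta$, the fitted and true Poisson background processes on $SR$ are within total variation distance*

$$C'\sqrt{N(Nb)^{k-r}\Lambda}.$$

*Here $C$ depends only on $B,\kappa$, and $C'$ also depends on $k$.*

These bounds have several consequences.

- The test $\hat s_H>\tau_H$ has level at most $2\delta$. It detects more than $2\tau_H$ selected signal events with probability at least $1-2\delta$. For a fixed model, $O(\sqrt{n\log n})$ such events suffice.
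- The condition on $k$ is necessary for the architectures in Table 1. If $k\le r$, take a hidden bump $0\le g\le B$. The background $f^\star=g$ has exactly the law of the background $f^\star=0$ plus a signal of intensity $n(e^g-1)\mathcal P_{\rm sim}$. No test can distinguish the two, although the signal has order $n$ events.
- When the total variation bound is small, every test on $SR$ has nearly the same size and power under the fitted background as under the true one. This includes the Neyman–Pearson test.
- The bound amplifies approximation error along with statistical error, so the model must describe $f^\star$ accurately.

## 5 Conclusions and Outlook

Up to a margin and a polynomial factor, a piecewise polynomial model can hide a bump only within the convex hull of its corners. Additional resonant features rule out corners for richer architectures, and this gives Multi-SALAD a guarantee in the region where the search takes place. Open questions include 1) the optimal exponent in Theorem 1, 2) training penalties that keep the corners of dense networks away from the signal region, and 3) the size of the amplification on collider data.

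# Appendix

Appendix A lists notation. Appendix B gives the hidden bumps, a lower bound, and an estimate for narrow windows. Appendix C proves the main results. Constants $c,C$ may change from line to line.

## A Glossary

| Symbol | Meaning |
|---|---|
| $k,\ b$ | Number of resonant features and half-width of each window |
| $N$ | Number of pieces (Theorem 1) or units (elsewhere) |
| $r,\ p,\ M$ | Order, degree and number of hyperplanes of a unit |
| $\mathcal C(f)$ | Corners of $f$ in $U$ |
| $A_N$ | Amplification for sums of $N$ units |
| $f^\star,\ \hat f$ | True and fitted log-weights |
| $\Lambda$ | $V\log n+\log(2/\delta)$ |
| $d,\ \gamma$ | $k-1$ and $k+2p+1$, used in Appendix C.1 |

## B Additional Theoretical Results

### B.1 The Need for $r+1$ Resonant Features

**Lemma 1.** *If $k\le r$, each architecture in Table 1 contains a nonnegative hidden bump whose number of units depends only on $k$.*

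*Proof.* By rescaling, it suffices to build a nonzero, nonnegative function supported in $[-1,1]^k$. Write $s_+=\max(s,0)$.

For one hidden layer, $k=1$, and we use $(m+1)_+-2m_++(m-1)_+$.

For forests, expand $\prod_i(\mathbf 1\{m^i<1\}-\mathbf 1\{m^i<-1\})$ into $2^k$ leaves of depth $k$.

For maxout units, use the box spline [17]

$$\int_0^1\prod_i\mathbf 1\{s-1\le m^i<s\}\,ds=\sum_{a\in\{0,1\}^k}(-1)^{|a|}\big[\max(1,\mu_a)-\max(0,\mu_a)\big],$$

where $\mu_a=\max_i(m^i+a_i)$. Each maximum involves $k+1\le R$ affine functions.

For deep networks, apply the identity $g(|s|)=g(s_+)+g((-s)_+)-g(0)$ in each coordinate:

$$\Big(1-\sum_i|m^i|\Big)_+=\sum_{a\in\{-1,0,1\}^k}(-1)^{\#\{i:a_i=0\}}\Big(1-\sum_i(a_im^i)_+\Big)_+.$$

Since $k\le q^{L-1}$, each term is computed by a tree of neurons with fan-in $q$. ∎

### B.2 A Polynomial Loss Is Unavoidable

**Lemma 2.** *Fix $k,p,b$, and take $r=1$ and $M=2$. Then $A_N\ge cN^{p+1}$ for all sufficiently large $N$.*

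*Proof.* We use a standard Fourier approximation argument (compare Ref. [18]). Take a nonzero smooth function $\phi$ supported in $SR$. On $Q$ it has a Fourier series $\sum_{l\in\mathbb Z^k}c_l\cos(\pi l\cdot m+\vartheta_l)$ with rapidly decreasing coefficients.

Approximate term $l$ by Taylor polynomials of degree $p$ on $N_l=\lfloor cN(1+|l|)^{-k-1}\rfloor$ equal parallel slabs, and drop the term if $N_l=0$. For small $c$, this uses at most $N$ units in total. In either case, the uniform error of term $l$ is at most $C|c_l|\big((1+|l|)^{k+2}/N\big)^{p+1}$.

Summing gives $f\in\mathcal F_N$ with $|f-\phi|\le CN^{-p-1}$ on $Q$. Its sideband norm is $O(N^{-p-1})$, while its signal region norm stays bounded below. ∎

For $k\ge2$, this function has $O(N)$ pieces and no corners.

### B.3 Narrow Windows

**Lemma 3.** *Let $k\ge r+1$. There is $C=C(k)$ such that $A_N^2\le CN(Nb)^{k-r}$ whenever the right side is at most $1$.*

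*Proof.* We use a large sieve argument in the style of Ref. [19]. Let $f\in\mathcal F_N$. Its $j$th unit is constant along a subspace of dimension $k-r$. Fix a smooth probability density on the unit ball of $\mathbb R^{k-r}$ with nonnegative Fourier transform. Let $\nu_j$ be its copy on that subspace, scaled to radius $1/(2N)$. Define

$$\nu=\delta_0-(\delta_0-\nu_1)*\cdots*(\delta_0-\nu_N).$$

Then $\nu*f=f$, and $\nu$ is supported in the ball of radius $1/2$. Thus $f=\nu*F$ on $SR$, where $F=f\mathbf 1_Q$.

We have $0\le\hat\nu\le\min(1,\sum_j\hat\nu_j)$. Hence the integral of $\hat\nu^2$ over any ball of radius $1/b$ is at most $CN^{1+k-r}b^{-r}$. By scaling a fixed function, choose $\psi$ with $|\psi|\ge1$ on $SR$, with $\hat\psi$ supported in the ball of radius $1/b$, and with $\|\hat\psi\|_2^2\le Cb^k$. Cauchy–Schwarz gives, pointwise,

$$|\hat\psi*(\hat\nu\hat F)|^2\le CN^{1+k-r}b^{-r}\,\big(|\hat\psi|^2*|\hat F|^2\big).$$

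Integrating and using Plancherel's theorem,

$$\|f\|_{L^2(SR)}^2\le CN(Nb)^{k-r}\big(\|f\|_{L^2(SR)}^2+\|f\|_{L^2(SB)}^2\big).$$

When the prefactor is at most $1/2$, the first term can be absorbed on the left. ∎

## C Proofs

### C.1 Proof of Theorem 1

Put $d=k-1\ge1$ and $\gamma=k+2p+1$. Constants depend only on $k,p,U,K$. An *edge expansion with $n$ terms* is a function of $(\eta,t)\in\mathbb R^d\times\mathbb R$ of the form

$$E(\eta,t)=\sum_{j=1}^n\ \sum_{\substack{l,a\ge0\\ l+a\le p}}R_{jla}(\eta)\,t^a\,e^{-i\eta\cdot(\alpha_j+t\beta_j)}.\tag{2}$$

Here $\alpha_j,\beta_j\in\mathbb R^d$, and $R_{jla}$ is a rational function that is homogeneous of degree $-d-l$. In this subsection, $n$ counts terms.

#### Step 1: Edge expansions extrapolate

**Lemma 4.** *Let $I$ be a bounded interval, and let $I^T$ be its dilation about its center by $T\ge1$. Every edge expansion with $n$ terms satisfies*

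$$\int_{I^T}\int_{\mathbb R^d}|E|^2\,d\eta\,dt\le C(nT)^\gamma\int_I\int_{\mathbb R^d}|E|^2\,d\eta\,dt.$$

*Proof.* We first recall a pointwise bound [14, 15]. If $g$ belongs to a translation-invariant space of analytic functions on $\mathbb R$ of dimension at most $n'$, then for every $\ell>0$,

$$|g(0)|^2\le\frac{n'}{\ell}\int_{-\ell}^{\ell}|g(s)|^2\,ds.\tag{3}$$

To see this, take a basis $(g_i)$ that is orthonormal in $L^2[0,\ell]$. Some $s_0\in[0,\ell]$ has $\sum_i|g_i(s_0)|^2\le n'/\ell$. Expand $g(\cdot-s_0)$ in this basis and apply Cauchy–Schwarz at $s_0$.

Affine changes of $t$ preserve the form (2), so take $I=[-1,1]$. For almost every unit vector $\zeta\in\mathbb R^d$, define

$$G(\xi,\tau)=\sum_{j,l,a}R_{jla}(\zeta)\,\xi^{p-l-a}\tau^a\,e^{-i(\xi\,\zeta\cdot\alpha_j+\tau\,\zeta\cdot\beta_j)}.$$

Then $E(\xi\zeta,t)=\xi^{-d-p}G(\xi,\xi t)$ for real $\xi\ne0$. Write $\omega=(\xi,\tau)$ and $\Gamma_T=\{|\tau|\le T|\xi|\}$. Polar coordinates and the substitution $\tau=\xi t$ give

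$$\int_{-T}^T\int|E|^2\,d\eta\,dt=\frac12\int_{S^{d-1}}\int_{\Gamma_T}|G(\omega)|^2|\xi|^{-\gamma}\,d\omega\,d\zeta.$$

On $\Gamma_T$ we have $|\xi|\le|\omega|\le2T|\xi|$. It therefore suffices to prove $X\le Cn^\gamma X_1$ for each $\zeta$, where

$$X=\int_{\mathbb R^2}|G|^2|\omega|^{-\gamma}\,d\omega,\qquad X_1=\int_{\Gamma_1}|G|^2|\omega|^{-\gamma}\,d\omega.$$

We may assume that $G\not\equiv0$ and $X_1<\infty$. We check that $X$ is then finite. At infinity, the integrand is $O(|\omega|^{2p-\gamma})=O(|\omega|^{-d-2})$, which is integrable. At zero, let $j_0$ be the degree of the first nonzero Taylor term of $G$. On some open subcone of $\Gamma_1$, $|G|$ is comparable to $|\omega|^{j_0}$ near zero. Finiteness of $X_1$ forces $2j_0-\gamma>-2$, which gives integrability on a full neighborhood of zero.

Let $e=(1,0)$ and $n'=n(p+1)$. The function $s\mapsto G(\omega+se)$ lies in the span of the functions $s^ae^{-is\zeta\cdot\alpha_j}$ with $a\le p$. This span is translation invariant. For $\lambda\ge2$, (3) gives

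$$|G(\omega)|^2\le\frac1{\lambda|\omega|}\int_{|s|\le\lambda n'|\omega|}|G(\omega+se)|^2\,ds.\tag{4}$$

For $R\ge1$ and $\omega'\ne0$, we also have

$$\int_{\{s:\,|s|\le R|\omega'-se|\}}|\omega'-se|^{-\gamma-1}\,ds\le4(2R)^\gamma|\omega'|^{-\gamma}.\tag{5}$$

Indeed, the constraint implies $|\omega'-se|\ge a_0:=|\omega'|/(2R)$, and $\int_{\mathbb R}\max(a_0,|u|)^{-\gamma-1}du\le4a_0^{-\gamma}$.

Multiply (4) by $|\omega|^{-\gamma}$ and integrate over $\omega$. Split the inner integral at $|s|=2|\omega|$. Beyond this value, $\omega+se\in\Gamma_1$. Substitute $\omega'=\omega+se$, and apply (5) with $R=2$ to the first part and $R=\lambda n'$ to the second. We obtain

$$X\le\frac4\lambda\big[4^\gamma X+(2\lambda n')^\gamma X_1\big].$$

Taking $\lambda=8\cdot4^\gamma$ proves the lemma. ∎

#### Step 2: Truncations have edge expansions

Choose $0<\rho_0\le1$ and a finite set $Z$ such that the sets $W_\rho=Z+[-\rho,\rho]^k$ satisfy

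$$K\subset W_{\rho_0}\subset W_{2\rho_0}\subset U.$$

For $\rho\in[\rho_0,2\rho_0]$, call the hyperplanes $\{m^i=z^i\pm\rho\}$, with $z\in Z$, the *walls*. They cover $\partial W_\rho$. Put $F_\rho=f\mathbf 1_{W_\rho}$. Any two such truncations satisfy

$$|F_\rho-F_{\rho'}|\le|f|\,\mathbf 1_{U\setminus K}.\tag{6}$$

A *junction* is the intersection of $k$ hyperplanes with independent normals, chosen from the walls and the facet hyperplanes of a single $\Delta_j$, and including at least one wall. There are at most $CN$ such choices. Each gives a point $v(\rho)=v_0+\rho v'$. One coordinate of $v'$ equals $\pm1$, so $|v'|\ge1$.

Given a unit vector $\theta$, use orthonormal coordinates $m=(y,t)$, where $t=\theta\cdot m$ is the *time* of $m$. Define

$$\widetilde F_\rho(\eta,t)=\int_{\mathbb R^d}F_\rho(y,t)e^{-i\eta\cdot y}\,dy.$$

**Lemma 5.** *Let $J$ be a compact interval of positive length. Suppose that no junction $v(\rho)$ and no point of $\mathcal C(f)$ has its time in $J$. Then $\widetilde F_\rho$ agrees almost everywhere on $\mathbb R^d\times J$ with an edge expansion having at most $CN$ terms.*

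*Proof.* We find the expansion on a subinterval and then show that it persists.

Triangulate each $\Delta_j\cap W_\rho$, up to a null set, using at most $C$ simplices. Choose an open interval $J'\subset J$ containing the time of none of their vertices. For $t\in J'$, each nonempty cross-section of one of these simplices is a simple $d$-polytope $\Pi_t$. Its vertices have the form $\alpha+t\beta$, since they move along fixed edges of the simplex. The $d$ edges leaving a vertex lie in fixed two-dimensional faces, so their directions $u_1,\dots,u_d$ do not depend on $t$.

For $\eta$ outside finitely many hyperplanes, Brion's formula for a simple polytope [13] states that

$$\int_{\Pi_t}e^{-i\eta\cdot y}\,dy=\sum_{\text{vertices}}\frac{|\det(u_1,\dots,u_d)|}{\prod_{s=1}^d(i\eta\cdot u_s)}\,e^{-i\eta\cdot(\alpha+t\beta)}.$$

To insert the factor $P_j(y,t)$, apply $P_j(i\partial_\eta,t)$. If $l$ derivatives fall on the rational factor, its degree becomes $-d-l$, and the accompanying polynomial in $t$ has degree at most $p-l$. Summing gives an edge expansion $E$, with at most $CN$ terms, that equals $\widetilde F_\rho$ for $t\in J'$.

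Next, consider a point $m\in W_\rho$ with time in $J$. We claim that a nonzero constant-coefficient operator annihilates $F_\rho$ near $m$. If $m$ is interior to $W_\rho$, this holds because $m\notin\mathcal C(f)$. Otherwise $m$ lies on a wall. Fix $j$, and consider the walls and facet hyperplanes of $\Delta_j$ through $m$. If their normals spanned $\mathbb R^k$, we could extend the normal of that wall to a basis, making $m$ a junction. Thus they are all parallel to some $e_j\ne0$, and $\prod_j\partial_{e_j}^{p+1}$ annihilates $F_\rho$ near $m$. This proves the claim.

By compactness, finitely many of these neighborhoods cover $W_\rho\cap\{t\in J\}$. The product $P(\partial_y,\partial_t)$ of their operators is nonzero and annihilates $F_\rho$ on $\mathbb R^d\times\operatorname{int}J$. Since $F_\rho$ has compact support, we may take the Fourier transform in $y$:

$$P(i\eta,\partial_t)\widetilde F_\rho(\eta,\cdot)=0\quad\text{on }\operatorname{int}J.$$

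For almost every $\eta$, this is a nontrivial ordinary differential equation with constant coefficients. Hence $\widetilde F_\rho(\eta,\cdot)$ agrees almost everywhere on $J$ with an analytic function. That function equals the analytic function $E(\eta,\cdot)$ on $J'$, and therefore on $J$. ∎

The order of $P$ does not enter any estimate.

#### Step 3: Choosing directions and walls

Let $U$ lie in the ball of radius $R_0\ge1$ about zero. Cover the unit sphere by at most $C\varepsilon^{1-k}$ caps of Euclidean radius $\varepsilon/(8R_0)$. Set

$$h=\frac{c_0\,\varepsilon}{N\log(2N)},$$

where $c_0$ is a small constant, chosen in particular so that $h\le\varepsilon/4$.

Let $\theta$ be uniform in one cap. Whenever $|v'|\ge1$, we have $\Pr(|\theta\cdot v'|\le s)\le Cs/\varepsilon$. Consequently,

$$\mathbb E\sum_{\text{junctions}}\min\Big(\rho_0,\frac{2h}{|\theta\cdot v'|}\Big)\le CN\int_0^{\rho_0}\min\Big(1,\frac{Ch}{\varepsilon s}\Big)ds\le CN\frac h\varepsilon\log\frac{2\varepsilon}h.$$

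For small enough $c_0$, the right side is less than $\rho_0$. In each cap, fix a direction $\theta$ for which the sum is less than $\rho_0$.

Let $J$ be any interval of length $2h$. The set of $\rho\in[\rho_0,2\rho_0]$ for which a given junction has time in $J$ has measure at most the corresponding summand. Thus, *for every such $J$, some $\rho$ leaves $J$ free of junction times.*

#### Step 4: Adding the errors

Fix one of the chosen directions. Let $t_*=\min_{v\in\mathcal C(f)}\theta\cdot v$, with $t_*=\infty$ if there are no corners. Put $I_i=[ih,(i+1)h]$ and $J_i=I_{i-1}\cup I_i$. Let $i_0$ be the last index with $(i_0+1)h<-R_0$. Let $i_1$ be the last index with $i_1h\le R_0$ and $(i_1+1)h<t_*$.

For $i_0\le i\le i_1$, Step 3 and Lemma 5 provide a value $\rho_i$ and an edge expansion $E_i$ equal to $\widetilde F_{\rho_i}$ on $J_i$. We may take $E_{i_0}=0$.

For $i_0\le i<i_1$, the interval $I_i$ lies in both $J_i$ and $J_{i+1}$. By (6) and Plancherel's theorem,

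$$\|E_{i+1}-E_i\|_{L^2(\mathbb R^d\times I_i)}\le Ca_i,\qquad a_i:=\|f\|_{L^2((U\setminus K)\cap\{t\in I_i\})}.$$

This difference is an edge expansion with at most $CN$ terms. Let $I_*=\bigcup_{i=i_0}^{i_1}I_i$. Lemma 4, with $T=C/h$, gives

$$\|E_{i+1}-E_i\|_{L^2(\mathbb R^d\times I_*)}\le C(N/h)^{\gamma/2}a_i.$$

Every $F_{\rho_i}$ equals $f$ on $K$, and $E_i=\sum_{j=i_0}^{i-1}(E_{j+1}-E_j)$. Therefore

$$\begin{aligned}
\|f\|_{L^2(K\cap\{t\in I_*\})}
&\le C\Big\|\sum_{i=i_0}^{i_1}\mathbf 1_{I_i}(t)E_i\Big\|_2
\le C\sum_{j=i_0}^{i_1-1}\|E_{j+1}-E_j\|_{L^2(\mathbb R^d\times I_*)}\\
&\le C(N/h)^{\gamma/2}h^{-1/2}\|f\|_{L^2(U\setminus K)}.
\end{aligned}\tag{7}$$

The last step is Cauchy–Schwarz over at most $C/h$ indices, together with $\sum_ja_j^2\le\|f\|_{L^2(U\setminus K)}^2$.

It remains to show that the sets $K\cap\{t\in I_*\}$, over the chosen directions, cover $K_\varepsilon$. This is immediate if there are no corners. Otherwise, let $m\in K_\varepsilon$. By separation, some unit vector $\theta_0$ satisfies $\theta_0\cdot(v-m)>\varepsilon$ for every $v\in\mathcal C(f)$. One chosen direction has $|\theta-\theta_0|\le\varepsilon/(4R_0)$. Since $|v-m|\le2R_0$, it satisfies $\theta\cdot m<t_*-\varepsilon/2$. As $h\le\varepsilon/4$, we get $\theta\cdot m\in I_*$.

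Squaring (7) and summing over the directions bounds the ratio of squared norms by

$$C\varepsilon^{1-k}N^\gamma h^{-\gamma-1}\le CN^{2\gamma+1}(\log2N)^{\gamma+1}\varepsilon^{-\gamma-k}\le C(N/\varepsilon)^{2\gamma+2}.$$

Since $\gamma+1=k+2p+2$, Theorem 1 follows. ∎

### C.2 Proof of Theorem 2

Lemma 1 handles $k\le r$. Let $k\ge r+1$ and $f\in\mathcal F_N$. Fix the last $k-r-1$ coordinates at values in $[-b,b]$.

On almost every resulting slice, $f$ has at most $C_rNM^{r+1}$ pieces on $U=(-2b,2b)^{r+1}$. Each unit reads at most $r$ linear forms of the $r+1$ free coordinates, so a directional derivative annihilates it. The slice of $f$ therefore has no corners.

Apply Theorem 1 in dimension $r+1$, with $K=[-b,b]^{r+1}$. By scaling, the constant does not depend on $b$. Square the inequality and integrate over the fixed coordinates. The copies of $K$ fill $SR$, and the copies of $U\setminus K$ lie in $SB$. ∎

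### C.3 Proof of Theorem 3

Invertible affine maps preserve the absence of corners. If $u$ has none, every $f\in\mathcal F_N(u)$ has no corners and at most $C_uN$ pieces on $(-2b,2b)^k$. Theorem 1 and scaling give the first claim.

Now suppose that $u$ has a corner. For each subfamily of the arrangement whose normals do not span $\mathbb R^k$, including the empty one, choose $e\ne0$ parallel to all its hyperplanes. Let $D$ be the product of the operators $\partial_e^{p+1}$. The distribution $Du$ is supported on the finitely many vertices of the arrangement. It is nonzero because $u$ has a corner.

Replace each $\partial_e$ in $D$ by the difference operator $g\mapsto g(\cdot+e)-g$. Applied to $u$, this produces a finite linear combination $g$ of translates of $u$. Each difference is the derivative convolved with the uniform probability measure on a segment. Hence $g=\nu*Du$ for a compactly supported probability measure $\nu$.

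Thus $g$ has compact support. It is nonzero, since its Fourier transform is a product of two nonzero entire functions. Rescaling places its support inside $SR$. ∎

### C.4 Proofs of Theorem 4 and Corollary 1

We use the standard fast-rate bound for empirical risk minimization ([20], Theorem 3.3, with the fixed point evaluated as in Corollary 3.7). Let $\mathcal L$ be a class of functions with $|\ell|\le C_0$ and $\mathbb E\ell^2\le C_0\mathbb E\ell$. Suppose its $L^2$ covering numbers at scales $s\le1$ are at most $(C_0/s)^{C_0V}$ under every probability measure. Given $n'$ i.i.d. observations, the empirical minimizer satisfies, with probability at least $1-\delta/2$,

$$\mathbb E\hat\ell\le C\inf_{\ell\in\mathcal L}\mathbb E\ell+C\,\frac{V\log(2n')+\log(2/\delta)}{n'},\tag{8}$$

where $C$ depends only on $C_0$.

*Proof of Theorem 4.* Label sideband data by $1$ and sideband simulation by $0$. Given their total number $n'$, the labeled events are i.i.d. with conditional log-odds $f^\star$. Their feature distribution is comparable to $\mathcal P_{\rm sim}$ restricted to $SB$, with constants depending on $B,\kappa$.

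Let $\ell_f$ be the logistic loss of $f$ minus that of $f^\star$. The logistic loss is $1$-Lipschitz, and its second derivative is bounded above and away from zero on $[-B,B]$. Hence $|\ell_f|\le|f-f^\star|$, and $\mathbb E\ell_f$ is comparable to $\|f-f^\star\|_{SB}^2$. The covering condition follows from the pseudo-dimension bound [21], so (8) applies.

The count $n'$ is Poisson with mean at least $n/\kappa$. Thus $\Pr(n'<n/(2\kappa))\le e^{-n/(8\kappa)}$. If this bound is at most $\delta/2$, then with probability at least $1-\delta$,

$$\|\hat f-f^\star\|_{SB}^2\le C\Big(\inf_{f\in\mathcal G}\|f-f^\star\|_{SB}^2+\frac\Lambda n\Big).\tag{9}$$

Otherwise $\Lambda/n\ge1/(8\kappa)$, and (9) follows from boundedness.

For any $f\in\mathcal G$ and any $x$, we have $(\hat f-f)(x,\cdot)\in\mathcal F_{2N}$. Apply the definition of $A_{2N}$ at each $x$, use the density bounds, and integrate:

$$\|\hat f-f\|_{SR}\le\kappa A_{2N}\|\hat f-f\|_{SB}.$$

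The triangle inequality and (9) complete the proof. ∎

*Proof of Corollary 1.* Condition on the sideband samples, which are independent of the background and simulation in $SR$. On the event of Theorem 4,

$$n\|\hat f-f^\star\|_{SR}^2\le CA_{2N}^2\Lambda.$$

The conditional mean of $\hat s_H-s_H$ is $n\int_H(e^{f^\star}-e^{\hat f})\,d\mathcal P_{\rm sim}$. By Cauchy–Schwarz, its absolute value is at most $CA_{2N}\sqrt{n_H\Lambda}$. The centered part is a Poisson sum with bounded summands and variance at most $Cn_H$. Bernstein's inequality bounds it by $C\sqrt{n_H\log(2/\delta)}+C\log(2/\delta)$ with probability at least $1-\delta$. This proves the first claim.

Poisson processes with intensities $\mu,\mu'$ have Hellinger affinity $\exp\big(-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\big)$. Their squared total variation distance is therefore at most $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For the fitted and true backgrounds, this is

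$$n\|e^{\hat f/2}-e^{f^\star/2}\|_{SR}^2\le CA_{2N}^2\Lambda.$$

Lemma 3, applied with $2N$ units, gives the second claim when its hypothesis holds. Otherwise $N(Nb)^{k-r}\Lambda$ is bounded below by a positive constant, and the claim holds because total variation is at most $1$. ∎
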